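# How Online Learning Approaches Ornstein Uhlenbeck Processes at Singular Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for any analytic model and almost every choice of training targets, online learning approaches an Ornstein Uhlenbeck process without any nondegeneracy assumption. The Hessian and the noise covariance may be singular, and the minima may form a set with arbitrary singularities. The parameter state oscillates around a slowly moving center. Given the center, the fitted values have a Gaussian limiting distribution. On a compact set of minima, the center follows an ordinary differential equation.

## 1 Introduction

We fit a function $f(w,x)$ to $N$ training patterns by *online learning*: each step draws a random pattern and moves $w$ against the gradient of its error, with a fixed step length $\alpha$. Dahl [1] showed that near a local minimum the rescaled parameter state converges to an Ornstein Uhlenbeck (O-U) process. He assumed that the Hessian $H$ is positive definite and that the noise covariance $\Sigma$ is invertible. Related limit theorems for nondegenerate minima are found in [2, 3], and sharp rates in [4].

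Neural nets often violate both assumptions. The rank of $\Sigma$ is less than $N$. Critical points come in degenerate families [5], and weight decay does not always remove these [6]. Generic nondegeneracy holds for the nonredundant parameters of shallow nets [7]. There is also a limit theory for a smooth manifold of minima with a nondegenerate normal Hessian [8, 9]. Outside these cases one might expect the singularities to decide the behavior. A degenerate minimum can change both the scaling and the limit law [3], and for Gibbs distributions the excess error is governed by a resolution of singularities [10].

We prove that for online learning such effects on the fitted values and the error occur only for a null set of targets. The model can be any analytic function of $w$. This includes nets of any depth and width with tanh, softplus, SiLU or GELU units, recurrence or softmax attention, with or without weight decay. For almost all targets, and as long as the weights stay bounded, we obtain the following.

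1. The state stays within order $\sqrt\alpha$ of a center whose path over $K$ steps has expected length $O(1+\alpha^2K)$ (Theorem 1).
2. At a typical time, the oscillation around the center is a stationary O-U process. The fitted values and the error fluctuate around their exact critical values, with laws determined by first and second derivatives (Theorem 2).
3. Over $\alpha^{-2}$ steps, the state solves an explicit differential equation on the set of minima, singular points included (Theorem 3).

Generic targets do not remove singularities. For $f=w_1+xw_2^2w_3^2$ without weight decay, the minima form a cross whenever inputs and targets are negatively correlated. Instead, generic targets force the noise to vanish in flat directions at a definite rate (Lemma 3). Some such alignment of noise and curvature is often taken as a modeling assumption [11].

Several ideas are borrowed. Lemma 2 is a real version of Teissier's idealistic Bertini theorem [12]. Splitting the state into a center and a linear recursion was used in [13, 14] for injected label noise near zero error. The passage from a gradient inequality to a length bound is due to Łojasiewicz [15]. The new tools are the noise estimate and a splitting that needs neither a spectral gap nor a sign condition on the Hessian.

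## 2 Definitions

Let $f(\cdot,x_i)$ be real analytic on $\mathbf R^n$ for $i=1,\dots,N$, and let $\lambda\ge0$. As in [1], put

$$Err(i,w)=\tfrac12(f(w,x_i)-y_i)^2+\lambda w^Tw,\qquad G(w)=\frac1N\sum_{i=1}^N Err(i,w).$$

The algorithm is

$$w_{k+1}=w_k-\alpha\nabla Err(I_k,w_k)=w_k-\alpha\nabla G(w_k)-\alpha\zeta_k ,$$

where the $I_k$ are independent and uniform on $\{1,\dots,N\}$. The initial state may be random and may depend on $\alpha$, but it is independent of the $I_k$. We write $E_k$ for expectation given $w_0,I_0,\dots,I_{k-1}$, so that $E_k\zeta_k=0$.

Let $F(w)=(f(w,x_i))_{i\le N}$ be the vector of fitted values and $J(w)$ its Jacobian. Let $H(w)$ be the Hessian of $G$, and $\Sigma(w)$ the covariance matrix of $\nabla Err(I_0,w)$. For a symmetric matrix $A$, put $|A|=(A^2)^{1/2}$ and $A^-=(|A|-A)/2$. Both are Lipschitz functions of $A$.

We work on a compact set $D\subset\mathbf R^n$, and $D'$ denotes its closed 1-neighborhood. Positive constants $c,C$ may depend on the model, the data and $D$, but not on $\alpha$, $k$ or $w_0$. The step length is always taken sufficiently small.

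The Łojasiewicz inequality [15] says that near each critical point $b$ we have $|G(w)-G(b)|^\theta\le C\|\nabla G(w)\|$ for some $\theta<1$. In particular, $G$ has finitely many critical values on a compact set.

The following standard estimate gives boundedness.

**LEMMA 1** *Fix $\ell<\min_{\partial D}G$. If $w_0\in D$ and $G(w_0)\le\ell$, the probability of leaving $D$ within $K$ steps is at most $Ke^{-c/\alpha}$.*

Proof:

Choose a closed interval of positive length in $(\ell,\min_{\partial D}G)$ that contains no critical value of $G$ on $D$. Before $w_k$ leaves $D$, the value $G(w_k)$ must cross this interval upward. Inside the interval, its increments are $O(\alpha)$ and have conditional mean at most $-c\alpha$. Hence $\exp(\beta G(w_k)/\alpha)$ is a supermartingale there for a small fixed $\beta>0$. Each attempted crossing succeeds with probability at most $e^{-c/\alpha}$, and there are at most $K$ attempts. ∎

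If $\lambda>0$, the lemma applies to any initial point, with $D$ a large ball.

## 3 The degenerate Ornstein Uhlenbeck process

Let $b$ be a critical point, and write $H=H(b)$, $\Sigma=\Sigma(b)$. We call $b$ *admissible* if $\Sigma e=0$ for every eigenvector $e$ of $H$ with eigenvalue at most zero. In this case

$$X^b_t=\int_{-\infty}^te^{-(t-r)H}\Sigma^{1/2}\,dB_r$$

is a stationary solution of

$$dX_t=-HX_t\,dt+\Sigma^{1/2}dB_t. \tag{1}$$

It lives in the span of the eigenvectors with positive eigenvalues. Its marginal law is normal, with mean zero and covariance

$$\Gamma(b)=\int_0^\infty e^{-tH}\Sigma e^{-tH}dt .$$

Since $H\Gamma+\Gamma H=\Sigma$, the quadratic form $\frac12(X^b_t)^THX^b_t$ has mean $\frac14\operatorname{tr}\Sigma$.

## 4 Generic targets

We use three facts about bounded globally subanalytic sets and maps, which we call *definable* [16]. A definable set of positive measure has interior points. Definable families of nonempty sets have definable selections. Finally, we use Puiseux's theorem with parameters [17]: if $w(t,y)$ is bounded and definable for $0<t<1$ and $y$ in an open set, then for some integer $d\ge1$ and some nonempty open subset $Y_1$, the map $w(t^d,y)$ extends analytically to $(-t_0,t_0)\times Y_1$.

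**LEMMA 2** *Let $\Phi(w,y)$ be analytic on $\mathbf R^n\times\mathbf R^N$. For almost every $y$, each critical point $b$ of $\Phi(\cdot,y)$ has a neighborhood on which*

$$\|\nabla_y\Phi(w,y)-\nabla_y\Phi(b,y)\|\le C\|\nabla_w\Phi(w,y)\|.$$

Proof:

It suffices to consider $b$ and $y$ in fixed compact boxes. The statement fails at $y$ exactly when there is a critical point $b$ such that, for every $t\in(0,1)$, some $w$ satisfies

$$\|w-b\|<t,\qquad \|\nabla_w\Phi(w,y)\|<t\,\|\nabla_y\Phi(w,y)-\nabla_y\Phi(b,y)\|. \tag{2}$$

The set of such $y$ is definable. Suppose it has interior points. Choose $b(y)$ and $w(t,y)$ definably, and let $\omega(t,y)=w(t^d,y)$ be analytic as above. Then $\omega(0,y)=b(y)$. Put

$$h(t,y)=\Phi(\omega(t,y),y)-\Phi(b(y),y).$$

Because $b(y)$ is critical,

$$\partial_th=\nabla_w\Phi(\omega,y)^T\partial_t\omega,$$

$$\nabla_yh=(\partial_y\omega)^T\nabla_w\Phi(\omega,y)+\nabla_y\Phi(\omega,y)-\nabla_y\Phi(b,y).$$

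If $\nabla_w\Phi(\omega,y)$ vanishes identically, so do $h$ and $\nabla_y\Phi(\omega,y)-\nabla_y\Phi(b,y)$. This contradicts (2).

Otherwise $\nabla_w\Phi(\omega,y)=t^pa(t,y)$, where $a$ is analytic and $a(0,\cdot)$ is not identically zero. Since $h(0,y)=0$, both $h$ and $\nabla_yh$ are divisible by $t^{p+1}$. Therefore $\nabla_y\Phi(\omega,y)-\nabla_y\Phi(b,y)=O(t^p)$. This contradicts (2) at any $y$ with $a(0,y)\neq0$. ∎

We apply the lemma to $G$ as a function of $w$ and the target vector $y$, where $\nabla_yG=(y-F(w))/N$. We call $y$ *regular* if the conclusion holds. For every model, every set of inputs and every $\lambda\geq 0$, almost every $y$ is regular. **From now on $y$ is regular.**

Cover the critical points in $D'$ by finitely many neighborhoods on which Lemma 2 and the Łojasiewicz inequality hold. Within each neighborhood, all critical points have the same values of $F$ and $G$. Hence there are $r>0$ and $\theta\in[\frac12,1)$ such that

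$$\|F(w)-F(b)\|+|G(w)-G(b)|^\theta\le C\|\nabla G(w)\| \tag{3}$$

whenever $b\in D'$ is critical and $\|w-b\|\le r$.

**LEMMA 3** *For all $w\in D'$, all $i$ and all unit vectors $e$,*

$$|e^T\nabla Err(i,w)|\le C\big(\|H(w)e\|+\|\nabla G(w)\|^{1/2}\big).$$

Proof:

Put $\delta=\|\nabla G(w)\|$. The claim is trivial unless $\delta$ is small, so by compactness we may assume that $w$ is within $r/2$ of a critical point $b\in D'$.

The difference $Err(i,\cdot)-G$ is a polynomial in $F$. Thus (3) gives $|Err(i,w')-Err(i,b)|\le C\|\nabla G(w')\|$ for $\|w'-b\|\le r$. Apply this at $w$ and at $w+te$, where $0<t\le r/2$. Taylor expansion gives

$$t\,|e^T\nabla Err(i,w)|\le C(\delta+t\|H(w)e\|+t^2).$$

Take $t=\sqrt\delta$, or let $t\to0$ if $\delta=0$. ∎

In particular, every local minimum is admissible.

## 5 Transformation

We write $w_k=m_k+v_k+z_k$. The term $v_k$ collects the noise in directions of positive curvature, and $z_k$ collects the remaining noise. The *center* $m_k$ has predictable increments.

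Fix $\varepsilon=\alpha^{0.4}$ and $R=\alpha^{0.45}$, and start with $v_0=z_0=0$. Let $H_k=H(m_k)$, and let $P_k$ be the orthogonal projection on the span of its eigenvectors with positive eigenvalues. Define

$$\rho_k=\alpha+\|v_k\|^2+\|z_k\|^2,$$

$$s_k=\|\nabla G(m_k)\|+\|H_k^-v_k\|+\|H_kz_k\|+\rho_k,$$

$$\gamma_k=s_k/\varepsilon,\qquad M_k=|H_k|+\gamma_kI,$$

and let

$$v_{k+1}=(I-\alpha M_k)v_k-\alpha P_k\zeta_k,$$

$$z_{k+1}=(I-\alpha M_k)z_k-\alpha(I-P_k)\zeta_k .$$

The extra damping $\gamma_k$ will compensate for the movement of $H_k$. Put $u_k=v_k+z_k$. Let $\sigma$ be the first $k$ for which $w_k\notin D$, $\|v_k\|>R$ or $\|z_k\|>R$.

The following estimates hold for $k<\sigma$. We have $\alpha\le\rho_k\le s_k\le C$, so $\alpha M_k$ is small. Also

$$\gamma_k(\|v_k\|+\|z_k\|)\le2\alpha^{0.05}s_k. \tag{4}$$

Subtracting the recursions and expanding $\nabla G$ around $m_k$ gives

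$$m_{k+1}-m_k=-\alpha\big(\nabla G(m_k)-2H_k^-u_k-\gamma_ku_k+O(\rho_k)\big).$$

Consequently

$$\|m_{k+1}-m_k\|+\|H_{k+1}-H_k\|\le C\alpha s_k. \tag{5}$$

If $e$ is a unit eigenvector of $H_k$ with eigenvalue $h$, Lemma 3 at $m_k$ and the bound $\|w_k-m_k\|\le C\sqrt{s_k}$ give

$$(e^T\zeta_k)^2\le C(h^2+s_k). \tag{6}$$

We will also use the point $q_k=m_k+z_k$ and its gradient $g_k=\nabla G(q_k)$. It satisfies

$$q_{k+1}-q_k=-\alpha\big(g_k-2H_k^-v_k-\gamma_kv_k+\eta_k\big)-\alpha(I-P_k)\zeta_k, \tag{7}$$

where $\eta_k=\nabla G(w_k)-g_k-H_kv_k=O(\rho_k)$.

## 6 Main results

We first prove two lemmas. One says that $v_k$ and $z_k$ have size $\sqrt\alpha$ and are smaller still in flat directions. The other provides a Lyapunov function.

**LEMMA 4** *Fix $t\ge0$ and let $p=40$. For small $\alpha$ and all $j\le\alpha^{-3}$,*

$$E\big[\|(I+t|H_j|)^{-1}v_j\|^{2p};\,j\le\sigma\big]^{1/p}\le C\alpha\Big(\frac1{1+t}+\alpha^{1/8}\Big),$$

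*where $C$ does not depend on $t$. The same holds for $z_j$.*

Proof:

By (5) we can take $t_*=c/\varepsilon$ such that $t_*\big\||H_{k+1}|-|H_k|\big\|\le\alpha\gamma_k/2$ for $k<\sigma$. We may assume $t\le t_*$. For $k\le j$ put

$$t_k=\min(t+\alpha(j-k),\,t_*),\qquad Y_k=(I+t_k|H_k|)^{-1}v_k .$$

Let $k<j\wedge\sigma$. The resolvent identity gives $\|Y_{k+1}\|\le(1+\alpha\gamma_k/2)\|a+\xi\|$, where

$$a=(I+t_{k+1}|H_k|)^{-1}(I-\alpha M_k)v_k,\qquad \xi=-\alpha(I+t_{k+1}|H_k|)^{-1}P_k\zeta_k .$$

Since $t_k\le t_{k+1}+\alpha$, each eigenvalue $h$ of $|H_k|$ satisfies

$$0\le\frac{1-\alpha h-\alpha\gamma_k}{1+t_{k+1}h}\le\frac{1-\alpha\gamma_k}{1+t_kh}.$$

Hence $\|a\|\le(1-\alpha\gamma_k)\|Y_k\|$. Next, $E_k\xi=0$, and (6) gives

$$\|\xi\|^2\le C\alpha^2\big((1+t_{k+1})^{-2}+s_k\big)\le\beta_k+C\alpha^2(\varepsilon^2+s_k),$$

where $\beta_k=C\alpha^2(1+t+\alpha(j-k-1))^{-2}$. As $s_k=\varepsilon\gamma_k\ge\alpha$, the last term is at most $C\alpha\gamma_k\,\alpha^{1.2}$.

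For a centered vector with $\|\xi\|\le\delta$, Taylor's formula gives $E\|a+\xi\|^{2p}\le(\|a\|^2+C\delta^2)^p$. After enlarging the constant in $\beta_k$, we obtain

$$E_k\|Y_{k+1}\|^{2p}\le\Big((1-\tfrac{\alpha\gamma_k}2)\|Y_k\|^2+\tfrac{\alpha\gamma_k}2\,C\alpha^{1.2}+\beta_k\Big)^p\le\big(\max(\|Y_k\|^2,C\alpha^{1.2})+\beta_k\big)^p .$$

Put $\chi_k=E[\|Y_k\|^{2p};k\le\sigma]^{1/p}$. Minkowski's inequality yields

$$\chi_{k+1}\le\big(\chi_k^p+(C\alpha^{1.2})^p\big)^{1/p}+\beta_k .$$

By induction from $\chi_0=0$, we get $\chi_j\le Cj^{1/p}\alpha^{1.2}+\sum_{k<j}\beta_k$. The first term is at most $C\alpha^{9/8}$, and the sum is at most $C\alpha/(1+t)$. The proof for $z$ is the same. ∎

**LEMMA 5** *Let*

$$\Psi_k=G(q_k)+3\,v_k^TH_k^-v_k+\tfrac14\,z_k^T|H_k|z_k .$$

*There is a constant $c_0>0$ such that for $k<\sigma$,*

$$|\Psi_{k+1}-\Psi_k|\le C\alpha s_k,\qquad E_k\Psi_{k+1}-\Psi_k\le-2c_0\alpha s_k^2+C\alpha\rho_k^2 .$$

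Proof:

We drop the index $k$. From $g=\nabla G(m)+Hz+O(\rho)$ we get $\|g\|\le Cs$ and

$$s^2\le C(\|g\|^2+\|H^-v\|^2+\|Hz\|^2+\rho^2). \tag{8}$$

The increments of $q$, $v$ and $z$ are $O(\alpha)$. The first claim therefore follows from Taylor expansion, (5) and $\alpha\le s$.

For the second claim, take the step (7) in two parts. By (4), the predictable part changes $G$ by at most

$$-\alpha\|g\|^2+2\alpha\|g\|\,\|H^-v\|+C\alpha(\alpha^{0.05}s^2+s\rho).$$

Put $\bar\zeta=(I-P)\zeta$ and $\nu=E_k[\bar\zeta^T|H|\bar\zeta]$. Along the random part of the step, the Hessian is $H+O(\sqrt\rho)$. Since $H=-|H|$ on the range of $I-P$, this part changes $G$ in expectation by at most

$$-\tfrac12\alpha^2\nu+C_1\alpha^2\sqrt\rho\,E_k\|\bar\zeta\|^2 .$$

In the last term, eigenvalues with $|h|\ge4C_1\sqrt\rho$ contribute at most $\frac14\alpha^2\nu$. By (6), the others contribute at most $C\alpha^2s\le C\alpha s\rho$. The total is thus at most $-\frac14\alpha^2\nu+C\alpha s\rho$.

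Now consider the quadratic terms. Since $H^-P=0$, diagonalizing $H$ gives

$$v_{k+1}^TH^-v_{k+1}\le v^TH^-v-\alpha\|H^-v\|^2, \tag{9}$$

$$E_k\big[z_{k+1}^T|H|z_{k+1}\big]\le z^T|H|z-\alpha\|Hz\|^2+\alpha^2\nu .$$

By (5), replacing $H$ with $H_{k+1}$ on the left costs at most $C\alpha s\rho$.

When we add these estimates, the terms in $\nu$ cancel, and

$$E_k\Psi_{k+1}-\Psi_k\le-\alpha\big(\tfrac12\|g\|^2+\|H^-v\|^2+\tfrac14\|Hz\|^2\big)+C\alpha(\alpha^{0.05}s^2+s\rho).$$

The claim follows from (8) and Young's inequality. ∎

**THEOREM 1** *Let $y$ be regular, $D$ compact and $K\le\alpha^{-3}$. The probability that $\sigma\le K$ while $w_0,\dots,w_K\in D$ is at most $C\alpha$. For $k\le K$ we have $E[\|w_k-m_k\|^2;k<\sigma]\le C\alpha$. Moreover,*

$$E\sum_{k<K\wedge\sigma}\alpha s_k\le C(1+\alpha^2K). \tag{10}$$

*In particular, the path of the center up to time $K\wedge\sigma$ has expected length at most $C(1+\alpha^2K)$.*

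Proof:

Use Lemma 4 with $t=0$. This gives the moment bound, as well as $E[\rho_k^2;k<\sigma]\le C\alpha^2$. By Markov's inequality, the probability in the first claim is at most $CK(\alpha/R^2)^{40}\le C\alpha$.

Let $\mathcal V$ consist of $0$ and the critical values of $G$ on $D'$, and let $d(x)$ be the distance from $x$ to this finite set. By (3) and compactness, $d(G(w))\le C\|\nabla G(w)\|^{1/\theta}$ on $D'$. Hence

$$d(\Psi_k)\le C(s_k^{1/\theta}+\rho_k)\qquad(k<\sigma). \tag{11}$$

For a large constant $\Lambda$, let $\varphi$ be the primitive, vanishing at $0$, of

$$\psi(x)=\frac1\alpha\Big(1+\frac{d(x)}{\Lambda\alpha}\Big)^{-2}+(\Lambda\alpha+d(x))^{-\theta}.$$

Since $\theta<1$, the function $\varphi$ is bounded on bounded intervals, uniformly in $\alpha$. Also $\psi\le2/\alpha$, and $\log\psi$ has Lipschitz constant at most $2/(\Lambda\alpha)$.

Put $\Delta=\Psi_{k+1}-\Psi_k$. For large $\Lambda$, Lemma 5 gives $|\Delta|\le\Lambda\alpha$, so that

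$$\varphi(\Psi_{k+1})-\varphi(\Psi_k)\le\psi(\Psi_k)\Big(\Delta+\frac{C\Delta^2}{\Lambda\alpha}\Big)$$

with an absolute constant $C$. Since $\Delta^2\le C\alpha^2s_k^2$, we can fix $\Lambda$ so large that

$$E_k\varphi(\Psi_{k+1})-\varphi(\Psi_k)\le-c_0\alpha\,\psi(\Psi_k)s_k^2+C\rho_k^2 .$$

If $\rho_k\le s_k^{1/\theta}$, then (11) and the second term of $\psi$ give $\psi(\Psi_k)s_k^2\ge cs_k$. Otherwise the first term gives

$$\psi(\Psi_k)s_k^2\ge c\,\alpha s_k^2/\rho_k^2\ge c\,(s_k-\rho_k^2/\alpha).$$

In both cases

$$E_k\varphi(\Psi_{k+1})-\varphi(\Psi_k)\le-c\alpha s_k+C\rho_k^2 .$$

On $\{\sigma>0\}$, the values $\Psi_k$ with $k\le\sigma$ are uniformly bounded. Summing over $k<K\wedge\sigma$ proves (10), and the length bound follows from (5). ∎

We can now remove the nondegeneracy assumptions from the O-U limit.

**THEOREM 2** *Let $y$ be regular and $K_\alpha\ge\alpha^{-2}$. Suppose there is a compact set $D$ that contains $w_0,\dots,w_{K_\alpha}$ with probability tending to one. Let $\kappa$ be uniform on $\{0,\dots,K_\alpha-1\}$ and independent of the process, and let $b_\alpha$ be a critical point nearest to $w_\kappa$.*

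*Then $w_\kappa-b_\alpha\to0$ in probability. Along any sequence $\alpha\downarrow0$ for which $b_\alpha$ converges in law to a random point $b$, this point is almost surely admissible. Jointly with $b_\alpha\Rightarrow b$, as processes in $t\ge0$,*

$$\alpha^{-1/2}\big(w_{\kappa+\lfloor t/\alpha\rfloor}-m_\kappa\big)\Rightarrow X_t,$$

$$\alpha^{-1/2}\big(F(w_{\kappa+\lfloor t/\alpha\rfloor})-F(b_\alpha)\big)\Rightarrow J(b)X_t,$$

$$\alpha^{-1}\big(G(w_{\kappa+\lfloor t/\alpha\rfloor})-G(b_\alpha)\big)\Rightarrow\tfrac12X_t^TH(b)X_t .$$

*Given $b$, the process $X$ is the stationary O-U process $X^b$.*

If $K_\alpha>\alpha^{-3}$, the center is defined by cutting time into stretches with lengths between $\alpha^{-2}$ and $\alpha^{-3}$, and restarting Section 5 on each.

Proof:

Our estimates are uniform in the initial state, and $\kappa$ is uniform within the stretch that contains it. We may therefore assume $K_\alpha\le\alpha^{-3}$. Then $P(\sigma\le K_\alpha)\to0$, and (10) gives $E[s_\kappa;\kappa<\sigma]\le C\alpha$. With (5), it follows for each fixed $t$ that

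$$\nabla G(m_\kappa)=O_P(\alpha),\qquad\max_{j\le t/\alpha}\|m_{\kappa+j}-m_\kappa\|=O_P(\alpha). \tag{12}$$

Also $u_\kappa/\sqrt\alpha$ is tight. By compactness, $w_\kappa-b_\alpha$ and $m_\kappa-b_\alpha$ tend to zero in probability. Pass to a subsequence along which $(m_\kappa,u_\kappa/\sqrt\alpha)\Rightarrow(b,X_0)$.

Given $\kappa$ and the past, $U_j=\alpha^{-1/2}(w_{\kappa+j}-m_\kappa)$ is a Markov chain. On bounded sets its jumps are $O(\sqrt\alpha)$. Its drift and covariance at $x$, divided by $\alpha$, are

$$-\alpha^{-1/2}\nabla G(m_\kappa+\sqrt\alpha x)\quad\text{and}\quad\Sigma(m_\kappa+\sqrt\alpha x).$$

By (12), in a Skorokhod representation these converge locally uniformly to $-H(b)x$ and $\Sigma(b)$. Equation (1) has a unique, nonexploding solution. These are the hypotheses of the diffusion approximation theorem for Markov chains [18, Section 7.4]. Hence $U_{\lfloor t/\alpha\rfloor}$ converges to the solution $X$ of (1) started at $X_0$, with $B$ independent of $(b,X_0)$.

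It remains to identify the law of $X_0$. Shifting $\kappa$ by $\lfloor t/\alpha\rfloor$ changes its law by $O(\alpha)$ in total variation. With (12), this shows that $(b,X_t)$ has the same law as $(b,X_0)$.

Condition on $b$, and let $e$ be an eigenvector of $H(b)$ with eigenvalue $h\le0$. Then $e^TX_t$ equals $\exp(|h|t)\,e^TX_0$ plus an independent normal variable of variance at least $t\,e^T\Sigma(b)e$. Its law is the same for all integers $t\ge0$. This forces $\Sigma(b)e=0$, so $b$ is admissible. It also forces $e^TX_0=0$ when $h<0$.

For $h=0$ we use Lemma 4 and Fatou's lemma, which give

$$E\|(I+t|H(b)|)^{-1}X_0\|^2\le C/(1+t).$$

Letting $t\to\infty$, we see that $X_0$ has no component in the kernel of $H(b)$.

Thus $e^{-tH(b)}X_0\to0$, and the conditional law of $X_t$ tends to $N(0,\Gamma(b))$. This must be the conditional law of $X_0$. So $X$ has the law of $X^b$ given $b$, whichever subsequence was chosen.

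Finally, (3) and (12) give

$$F(m_\kappa)-F(b_\alpha)=O_P(\alpha),\qquad G(m_\kappa)-G(b_\alpha)=O_P(\alpha^{1/\theta})=o_P(\alpha).$$

The last two limits follow by Taylor expansion around $m_\kappa$. The linear term in the expansion of $G$ is $O_P(\alpha^{3/2})$. ∎

For $\lambda>0$, Lemma 1 verifies the hypothesis for every fixed initial point, provided $\log K_\alpha=o(1/\alpha)$. In that case the theorem also describes stationary distributions. If $w_0$ is stationary and lies in a fixed ball with probability tending to one, take $K_\alpha=\lceil\alpha^{-2}\rceil$. The process seen from time $\kappa$ is then the stationary process itself.

We turn to the slow movement. A *well* is a compact set $\mathcal M$ of local minima with a common value $V$, such that some neighborhood of $\mathcal M$ contains no other critical point. Any isolated local minimum is a well. For $\lambda>0$, so is the set of global minima. We choose an open neighborhood on which $G>V$ outside $\mathcal M$ and which contains no other critical point, and inside it a compact neighborhood $D$ of $\mathcal M$.

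By the existence of stratifications satisfying Thom's condition [19], $\mathcal M$ has a finite partition into smooth manifolds, called strata, with the following property. If $\Pi_b$ is the orthogonal projection on the tangent space at $b$ of the stratum containing $b$, then

$$\|\Pi_b\nabla G(w)\|=o(\|\nabla G(w)\|)\qquad\text{as }w\to b. \tag{13}$$

For a matrix $A$, let $\nabla^3G[A]$ be the vector with components $\sum_{j,l}A_{jl}\,\partial_i\partial_j\partial_lG$. Put

$$\mu(b)=-\tfrac12\nabla^3G(b)[\Gamma(b)].$$

On $\mathcal M$, Lemma 3 bounds the integrand defining $\Gamma(b)$ by $C(1+t)^{-2}$. Hence $\mu$ is continuous on $\mathcal M$, even where the rank of the Hessian changes.

**THEOREM 3** *Let $y$ be regular and $\mathcal M$ a well. Fix $w_0\in D$ with $G(w_0)<\min_{\partial D}G$. Every sequence $\alpha\downarrow0$ has a subsequence along which $w_{\lfloor t/\alpha^2\rfloor}$ converges in law, locally uniformly in $t>0$. Almost surely, the limit is a locally absolutely continuous path $b(t)$ in $\mathcal M$, and*

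$$b'(t)=\Pi_{b(t)}\,\mu(b(t))\qquad\text{for almost every }t.$$

Proof:

Fix $0<t_0<1\le T$ and put $K=\lceil T/\alpha^2\rceil$. Constants may now depend on $T$. By Lemma 1 and Theorem 1, $P(\sigma\le K)\to0$. All sums below are stopped at $K\wedge\sigma$.

*Compactness.* Let $k_0$ be the first time that $s_k\le L\alpha$, where $L$ is a large constant. By (10),

$$P(k_0>t_0/\alpha^2)\le C/(Lt_0)+o(1).$$

It therefore suffices to study the process from time $k_0$ on, for fixed $L$.

By (3), $\Psi_{k_0}-V=O(\alpha)$. Also $\Psi_k\ge V$ for $k\le\sigma$. Summing the inequality of Lemma 5 gives

$$E\sum_{k\ge k_0}s_k^2=O(1). \tag{14}$$

By (5) and (14), the linear interpolation of $m_k$ on the time scale $t=\alpha^2k$ has a derivative bounded in $L^2[t_0,T]$, in probability. The same holds for $W^\alpha(t)=\sum_{k_0\le k<t/\alpha^2}\alpha\|g_k\|$. These processes are therefore tight, with absolutely continuous limits $b$ and $W$. Both $w_k$ and $q_k$ are within $2R$ of $m_k$, so they also have the limit $b$. By (10), this path lies in $\mathcal M$.

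We now sum (7) and examine its terms.

*Damping and noise.* By (4) and (10), $\sum\alpha\gamma_k\|v_k\|\to0$ in probability.

The martingale $\sum\alpha(I-P_k)\zeta_k$ has second moment at most $C\,E[\|(I-P_\kappa)\zeta_\kappa\|^2;\kappa<\sigma]$, with $\kappa$ uniform below $K$. This tends to zero. Indeed, $m_\kappa$ and $w_\kappa$ approach $\mathcal M$, and at a point of $\mathcal M$ every $\nabla Err(i,\cdot)$ lies in the span of the eigenvectors with positive eigenvalues. By Doob's inequality the martingale is uniformly negligible.

*The term $H_k^-v_k$.* Fix $\delta>0$ and put $Y_k=(I+|H_k|/\delta)^{-1}v_k$. Let $x$ be the component of $v_k$ along the eigenvalues of $H_k$ that are at least $\delta$. Then

$$\|v_k-x\|\le2\|Y_k\|+s_k/\delta .$$

Let $e$ be a unit eigenvector of $H_k$ with eigenvalue at least $\delta$, and $e'$ a unit eigenvector of $H_{k+1}$ with negative eigenvalue. Applying (5) to $e^T(H_k-H_{k+1})e'$ gives $|e^Te'|\le C\alpha s_k/\delta$. Hence $x^TH_{k+1}^-x\le C(\alpha s_kR/\delta)^2$, while $H_k^-x=0$. Since $v_{k+1}=v_k+O(\alpha)$, we obtain

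$$v_{k+1}^T(H_{k+1}^--H_k^-)v_{k+1}\le C\alpha s_k\|v_k\|\,\|Y_k\|+C_\delta\,\alpha Rs_k^2 .$$

Combine this with (9) and sum from $k_0$, where $v^TH^-v\le RL\alpha$. This yields

$$\sum_{k\ge k_0}\|H_k^-v_k\|^2\le RL+C\Big(\sum_{k\ge k_0}s_k^2\Big)^{1/2}\Big(\sum_k\|v_k\|^2\|Y_k\|^2\Big)^{1/2}+C_\delta R\sum_{k\ge k_0}s_k^2 .$$

By Lemma 4 and (14), the right side has expectation $O(\sqrt\delta)+o(1)$. As $\delta$ is arbitrary, the left side tends to zero in mean. The Cauchy–Schwarz inequality then gives $\sum_{k\ge k_0}\alpha\|H_k^-v_k\|\to0$ in probability.

*The quadratic term.* Taylor expansion gives

$$\eta_k=\tfrac12\nabla^3G(m_k)[u_ku_k^T-z_kz_k^T]+O(R^3),$$

and $R^3=o(\alpha)$. For each fixed $t$,

$$\|z_k\|^2\le2\|(I+t|H_k|)^{-1}z_k\|^2+2t^2s_k^2 .$$

Lemma 4 and (14), followed by $t\to\infty$, show that $\sum_{k\ge k_0}\alpha\|z_k\|^2\to0$ in probability.

Let $b_k$ be a point of $\mathcal M$ nearest to $w_k$, and put

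$$Z_k=\Big(\tfrac1{2\alpha}\nabla^3G(m_k)[u_ku_k^T]+\mu(b_k)\Big)1_{\{k<\sigma\}}.$$

By Theorem 2 and (12), the average of $Z_k$ over $\lfloor S/\alpha\rfloor$ steps starting at $\kappa$ has only limits of the form

$$\tfrac12\nabla^3G(b)\Big[\frac1S\int_0^SX^b_t(X^b_t)^Tdt-\Gamma(b)\Big].$$

This tends to zero as $S\to\infty$, because $X^b$ is ergodic. Lemma 4 gives uniform integrability. Replacing $Z_k$ by these averages changes a partial sum $\alpha^2\sum Z_k$ by $O(SR^2)$. Hence the partial sums of $\alpha^2Z_k$ tend to zero uniformly, in probability.

*The limit equation.* We have shown that, uniformly in $k_0\le j<j'\le K$,

$$q_{j'}-q_j=-\sum_{j\le k<j'}\alpha g_k+\sum_{j\le k<j'}\alpha^2\mu(b_k)+o_P(1).$$

Pass to the limit in a Skorokhod representation. Fix a limit path, a time $t\in(t_0,T)$ and $\delta>0$. By (13), $\|\Pi_{b(t)}\nabla G\|\le\delta\|\nabla G\|$ near $b(t)$. So for small $h>0$,

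$$\Big\|\Pi_{b(t)}\Big(b(t+h)-b(t)-\int_t^{t+h}\mu(b(r))\,dr\Big)\Big\|\le\delta\,\big(W(t+h)-W(t)\big).$$

Divide by $h$, and let $h\to0$ and then $\delta\to0$. Wherever $b$ and $W$ are differentiable, we get $\Pi_{b(t)}b'(t)=\Pi_{b(t)}\mu(b(t))$.

All but countably many times spent in a stratum are limits of other such times. Hence $b'(t)$ is tangent to the stratum of $b(t)$ for almost every $t$, and the equation follows. ∎

On a smooth manifold of minima with a nondegenerate normal Hessian, this is the equation of [9]. The diffusion term of that equation vanishes for regular targets.

## 7 Scope of the results

Some targets must be excluded. Take $n=1$, $\lambda=0$, $F(w)=(w^2+w,\,w^2-w)$ and $y=(\frac12,\frac12)$. Then $G=\frac12w^4+\frac18$, so $H(0)=0$, while $\Sigma(0)=\frac14$. The only critical point is not admissible, and the conclusion of Theorem 2 fails.

The exponent in $K_\alpha\ge\alpha^{-2}$ cannot be lowered. Take $n=N=1$, $\lambda=0$, $y<0$ and $f=w^{2r}$ with an integer $r\ge3$. From a fixed $w_0\neq0$, the state $|w_k|$ has order $(\alpha k)^{-1/(2r-2)}$ for $\alpha k\ge1$. The excess error is then $o(\alpha)$ only when $k\gg\alpha^{-2+1/r}$. At $k\approx\alpha^{-2}$ we still have $|w_k|\gg\sqrt\alpha$. So the center $m_\kappa$ in the first limit of Theorem 2 cannot be replaced by $b_\alpha$.

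The squared error was used only in Section 4. Suppose instead that the pattern errors are arbitrary analytic functions, such as cross entropies with hard labels, and that pattern $i$ is drawn with probability $p_i$. Apply Lemma 2 to $\sum_ip_iErr(i,w)$ with $p$ as the parameter. Its conclusion is unchanged by rescaling $p$. All three theorems then hold for almost every probability vector, with $F$ the vector of pattern errors.

We do not determine the law of $b$ in Theorem 2, and we do not claim that the equation in Theorem 3 has a unique solution at singular points. Nonsmooth units such as ReLU are not covered.
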